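\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\vt}{\vartheta}
\newcommand{\ve}{\varepsilon}
\newcommand{\fC}{\mathfrak C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\sR}{\mathsf R}
\newcommand{\wh}{\widehat}
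\newcommand{\wt}{\widetilde}
\newcommand{\cip}{\xrightarrow{\,p\,}}
\newcommand{\cid}{\xrightarrow{\,w\,}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\osc}{osc}

\title{Mixed normal estimation for cointegrated continuous-time\\
state space models with arbitrary L\'evy trends}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a cointegrated L\'evy-driven state space model observed on a fixed time grid. Fasen-Hartmann and Scholz obtained the limit laws of its quasi-maximum likelihood (QML) estimator under $4+\delta$ moments. We show that two moments suffice for the long-run parameters and four for the short-run parameters, and that neither order can be lowered. Our main result passes this barrier with a different estimator of the cointegration space. The common trend may be any non-degenerate L\'evy process: it need not have a moment, be symmetric or lie in a domain of attraction. The stationary part needs a moment of some positive order, and the cointegration rank and the short-run dynamics may be unknown. Throughout this class the estimator is asymptotically mixed normal, and under the usual non-degeneracy conditions its Wald statistics are asymptotically chi-square. Its rate is at least $n$, is faster than $n$ if no linear combination of the trends has finite variance, and equals $n^{1/2+1/\alpha}$ for strictly $\alpha$-stable trends. A matching lower bound is given.
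\end{abstract}

\noindent\emph{Keywords:} Cointegration, exchangeability, heavy tails, MCARMA process, mixed normality, quasi-maximum likelihood estimation, self-normalization, state space model.

\section{Introduction}

Let $L$ be a two-sided $\R^m$-valued L\'evy process. The subject of this paper is the $\R^d$-valued process
\begin{equation}\label{model}
 Y(t)=C_1Z+C_1B_1L(t)+C_2X(t),\qquad X(t)=\int_{-\infty}^t e^{A_2(t-s)}B_2\,dL(s).
\end{equation}
Here $C_1\in\R^{d\times c}$ and $B_1\in\R^{c\times m}$ have rank $c$ with $0<c<d$, the eigenvalues of $A_2\in\R^{(N-c)\times(N-c)}$ have negative real parts, and $Z$ is a starting vector. We call $B_1L$ the \emph{trend}. Since $X$ is stationary, so is $\beta\T Y$ for every $\beta$ orthogonal to the columns of $C_1$. These vectors form the \emph{cointegration space}, of dimension $r=d-c$. By Fasen-Hartmann and Scholz~\cite{FS20}, \eqref{model} is the general form of a cointegrated continuous-time state space model, and also of a cointegrated multivariate continuous-time ARMA (MCARMA) process. We observe $Y$ at $n$ times with fixed spacing $h>0$.

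The reference result on estimation in this model is due to Fasen-Hartmann and Scholz~\cite[Theorems 4.3 and 4.10]{FS}, who build on Saikkonen~\cite{Sai95} and on the stationary theory of Schlemm and Stelzer~\cite{SS}. They assume that $L$ is centered with $\E\|L(1)\|^{4+\delta}<\infty$, that $c$ is known, and that all matrices belong to a compact identifiable parametric family. Then the QML estimator of the long-run parameters, those in $C_1$, is asymptotically mixed normal at rate $n$, and that of the remaining short-run parameters is asymptotically normal at rate $\sqrt n$. For cointegrated state space models in discrete time see de Matos Ribeiro~\cite{Rib}.

With infinite variance the known results look different. Least squares methods lead to functionals of stable processes which depend on the unknown tail index; see Paulauskas and Rachev~\cite{PR}, Caner~\cite{Can}, She and Ling~\cite{SL}, Guo and Ling~\cite{GL} and, in continuous time, Fasen~\cite{Fas}. For sampled stable CARMA processes the Whittle estimator is in general not even consistent (Fasen-Hartmann and Mayer~\cite{FM}). Barigozzi, Cavaliere and Trapani~\cite{BCT} estimate the number of trends without knowing the tail index, assuming that all linear combinations of the noise share one. Inference with heavy-tailed fractional processes is studied by Kasparis~\cite{Kas}. Closest to our main result are Knight~\cite{Kni} and Phillips~\cite{Phi95}, who found that M-estimators in unit root and cointegrating regressions can be mixed normal and can converge faster than $n$. Their limit theory starts from an invariance principle with a Gaussian or stable limit. We know of no such theory for trends which satisfy no invariance principle.

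The aim of this paper is to determine how much of the moment condition in \cite{FS} is needed. We give two answers.
\begin{enumerate}
\item \emph{For the QML estimator}, the long-run limit theorem holds under two moments and the short-run limit theorem under four (Theorem~\ref{thm:qml}). The covariance terms which appear in the long-run limit of \cite{FS} cancel, so that this limit is a centered mixed normal law. Both moment orders are sharp (Section~\ref{sec:example}).
\item \emph{For the cointegration space}, no condition on the tails of the trend is needed. Suppose that $B_1L$ is non-degenerate and $\E\|B_2L(1)\|^\delta<\infty$ for some $\delta>0$. Write the cointegration space as the row space of $(-\Gamma,I_r)$. We construct an estimator with
\[
 (\wh\Gamma_n-\Gamma)\wh M_n^{1/2}\cid\cN,
\]
where $\wh M_n$ is computed from the data and $\cN$ has independent $N(0,\Omega)$ columns (Theorem~\ref{thm:main}). The matrix $\Omega$ is estimated consistently, and it is non-singular under rank conditions already imposed in \cite{FS}. The estimator uses neither $c$, nor $N$, nor a parametrization, nor any information on the tails. Its rate cannot be improved in the sense of Proposition~\ref{prop:lower}.
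\end{enumerate}

The second result is the main one. It covers trends whose components have different tail indices, trends with drift or with slowly varying tails, and stationary parts with much heavier tails than the trend. In this generality there may be no deterministic normalization under which the trend has a non-degenerate limit, even along a subsequence. We replace the invariance principle by two facts which hold for every non-degenerate random walk. The first is a distribution-free lower bound for its Gram matrix (Lemma~\ref{lem:trend}). The second is that a bounded function of the stationary part can be asymptotically dependent on the trend only through those linear combinations of the trend which have finite variance (Lemma~\ref{lem:coupling}). The latter dependence is linear and can be regressed out.

Several ingredients are borrowed. Bounded scores are used as in \cite{Kni,Phi95}. Adding increments of the regressors to remove endogeneity goes back to Saikkonen~\cite{Sai91}, and doing so after reducing the data to a few averages is the idea of Phillips~\cite{Phi14} and Hwang and Sun~\cite{HS}. Treating the increments as exchangeable is suggested by Kallenberg~\cite{Kal73}. For the QML estimator we keep the stepwise scheme of \cite{Sai95,FS}.

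Section~\ref{sec:est} contains the assumptions and the two estimators. Their consistency rates are derived in Section~\ref{sec:cons} and their limit laws in Section~\ref{sec:dist}. Section~\ref{sec:sharp} shows in which sense the results are sharp, and Section~\ref{sec:concl} concludes. Two appendices collect the results on random walks and on the scores.

\subsubsection*{Notation}
We write $\|\cdot\|$ for the Euclidean and the Frobenius norm, $M^{1/2}$ for the symmetric square root, $M^+$ for the Moore--Penrose inverse, and $\le$ for the Loewner order between symmetric matrices. For random positive definite matrices, $M_n'\sim M_n$ means $M_n^{-1/2}M_n'M_n^{-1/2}\cip I$. For a finite sequence $z=(z_j)$ of vectors we put
\[
 \tn{z}^2=\sum_j\|z_j\|^2+\Big\|\sum_jz_j\Big\|^2 .
\]
A random vector is \emph{non-degenerate} if it is not concentrated on an affine hyperplane. The constants $\fC>0$ and $\rho\in(0,1)$ may differ between occurrences. Quantities which are undefined on an event of vanishing probability are given arbitrary values there. Numbers of results in \cite{FS} refer to the arXiv version.

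\section{Step-wise estimation}\label{sec:est}

\subsection{The model}

Put $Y_k=Y(kh)$, $S_k=Z+B_1L(kh)$, $X_k=X(kh)$ and $F=e^{A_2h}$. Then
\begin{equation}\label{sampled}
 Y_k=C_1S_k+C_2X_k,\qquad S_k=S_{k-1}+\zeta_k,\qquad X_k=FX_{k-1}+\xi_k,
\end{equation}
where $\|F^j\|\le\fC\rho^j$ and the vectors
\[
 \eta_k=\begin{pmatrix}\zeta_k\\ \xi_k\end{pmatrix}
 =\int_{(k-1)h}^{kh}\begin{pmatrix}B_1\\ e^{A_2(kh-s)}B_2\end{pmatrix}dL(s),\qquad k\in\mathbb Z,
\]
are iid. Let $\mathcal F_k=\sigma(\eta_i:i\le k)$. The first assumption is used for the QML estimator only.

\begin{assumption}\label{A}
The model belongs to a parametric family satisfying Assumptions A--D of \cite{FS}, except that the condition $\E\|L(1)\|^{4+\delta}<\infty$ is replaced by $\E\|L(1)\|^2<\infty$.
\end{assumption}

Thus $L$ is centered with non-singular covariance matrix, and $\vt=(\vt_1,\vt_2)$ ranges over a compact set $\Theta=\Theta_1\times\Theta_2$ with the true value $\vt^0$ in its interior. The long-run parameter $\vt_1\in\R^{s_1}$ determines $C_1$ and the short-run parameter $\vt_2$ determines the other matrices. The consequences which we use are listed in Section~\ref{sec:qmldef}. For our main result we need much less.

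\begin{assumption}\label{B}
$B_1L(1)$ is non-degenerate, and $\E\|B_2L(1)\|^\delta<\infty$ for some $\delta\in(0,1)$.
\end{assumption}

The next assumption is needed only to invert the limiting covariance matrix and for the lower bound.

\begin{assumption}\label{C}
$L(1)$ is non-degenerate, $(A_2,B_2)$ is controllable, and $(C_1,C_2)$ has rank $d$.
\end{assumption}

\begin{remark}
(i) Assumption~\ref{A} implies Assumptions~\ref{B} and~\ref{C}, by (A3), (A5), (A6) and (A9) of \cite{FS}.

(ii) Assumption~\ref{B} gives $\E\|\xi_1\|^\delta<\infty$ by Sato~\cite[Theorem 25.3]{Sato}, and hence $\E\|X_0\|^\delta<\infty$. It puts no restriction on $Z$ or on the dependence between $B_1L$ and $B_2L$.
\end{remark}

\subsection{Pseudo-innovations and quasi-maximum likelihood estimation}\label{sec:qmldef}

With $\Delta Y_k=Y_k-Y_{k-1}$, the pseudo-innovations of \cite[Definition 2.4]{FS} are
\[
 \ve_k(\vt)=-\Pi(\vt)Y_{k-1}+\Delta Y_k-\sum_{j\ge1}\mathsf k_j(\vt)\Delta Y_{k-j},\qquad
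 \Pi(\vt)=\alpha(\vt)\beta(\vt_1)\T .
\]
Here $\alpha(\vt)\in\R^{d\times r}$ has rank $r$, and $\beta(\vt_1)$ is a smooth orthonormal basis of the cointegration space belonging to $\vt_1$. Let $V_\vt$ be the prediction covariance matrix of the Kalman filter and, omitting a constant,
\[
 \cL_n(\vt)=\log\det V_\vt+\frac1n\sum_{k=1}^n\ve_k(\vt)\T V_\vt^{-1}\ve_k(\vt).
\]
The QML estimator $\wh\vt_n=(\wh\vt_{n,1},\wh\vt_{n,2})$ minimizes over $\Theta$ the version $\wh\cL_n$ of $\cL_n$ in which the filter is started at time $1$.

Put $P(\vt)=\Pi(\vt)C_1$, where $C_1$ is the true matrix. Then $\ve_k(\vt)=e_k(\vt)-P(\vt)S_{k-1}$ with a stationary linear process $e_k(\vt)=\sum_{i\ge0}\mathsf c_i(\vt)\eta_{k-i}$. Hence
\begin{equation}\label{split}
 \cL_n(\vt)=G_n(\vt)-2\tr\big(P(\vt)\T V_\vt^{-1}R_n(\vt)\big)
 +n\tr\big(P(\vt)\T V_\vt^{-1}P(\vt)\mathcal M_n\big),
\end{equation}
where $G_n$ is $\cL_n$ with $e_k$ in place of $\ve_k$, and
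\[
 R_n(\vt)=\frac1n\sum_{k=1}^ne_k(\vt)S_{k-1}\T,\qquad \mathcal M_n=\frac1{n^2}\sum_{k=1}^nS_{k-1}S_{k-1}\T .
\]
Let $G=\E G_n$. We take the following facts from \cite{FS}.
\begin{enumerate}
\item[(Q1)] $\Pi$, $V_\vt$, $V_\vt^{-1}$ and $\mathsf k_j$ are twice continuously differentiable. The $\mathsf k_j$, hence the $\mathsf c_j$, and their derivatives up to order two are bounded by $\fC\rho^j$ (Lemmas 2.3, B.1, B.2).
\item[(Q2)] $P(\vt_1^0,\vt_2)=0$, and $\|P(\vt)\|\ge\|\vt_1-\vt_1^0\|/\fC$ (Remark 2.6).
\item[(Q3)] $\ve_k:=\ve_k(\vt^0)$ is a white noise with covariance matrix $V:=V_{\vt^0}$, and it is uncorrelated with $\Delta Y_{k-j}$, $j\ge1$ (Proposition 2.2).
\item[(Q4)] $G(\vt_1^0,\cdot)$ has its unique minimum at $\vt_2^0$ (Lemma 2.7). Under Assumption F of \cite{FS}, its Hessian $Z_{st}$ at this point is non-singular (Proposition 4.9).
\item[(Q5)] $n(\wh\cL_n-\cL_n)$ and its gradient are $O_p(1)$, uniformly on $\Theta$ (Appendix C).
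\end{enumerate}
All five hold under Assumption~\ref{A}. Indeed, (Q1)--(Q4) involve $L$ only through its covariance matrix, so they follow from the Brownian case. The proof of (Q5) uses only second moments: the effect of the starting value on $\ve_k$ and its gradient is at most $\rho^k$ times a square integrable variable, while their $L^2$-norms are $O(\sqrt k)$, all uniformly in $\vt$.

\subsection{The block estimator}\label{sec:blockdef}

We now number the observations $Y_0,\dots,Y_n$, which is harmless since $Z$ is arbitrary. Choose integers $K=K_n$ with
\[
 K\to\infty,\qquad \log K/\log n\to0,
\]
for instance $K=\lceil\log^2n\rceil$. After dropping fewer than $K$ observations we may suppose that $n=K\ell$. The blocks are $\mathcal B_j=\{(j-1)\ell+1,\dots,j\ell\}$, $1\le j\le K$, and $\Delta_jY=Y_{j\ell}-Y_{(j-1)\ell}$ denotes the increment over a block. Under Assumption~\ref{B}, Markov's inequality gives
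\begin{equation}\label{skeleton}
 \max_{0\le j\le K}\|X_{j\ell}\|=O_p(K^{1/\delta})=o_p(n^\epsilon)\qquad\text{for every }\epsilon>0.
\end{equation}

\paragraph{Rank and coordinates.}
For $I\subset\{1,\dots,d\}$ let $Y^I$ be the corresponding subvector. Call $I$ \emph{free} if the smallest eigenvalue of $\sum_j\Delta_jY^I(\Delta_jY^I)\T$ exceeds $\sqrt n$. Let $\wh I_n$ be the lexicographically first free set of maximal size. By Proposition~\ref{prop:rank}, with probability tending to one it equals the first set $I^0$ of $c$ linearly independent rows of $C_1$. We therefore work with $I^0$. After reordering the coordinates and changing the basis of the trend, $C_1=(I_c,\Gamma\T)\T$ with $\Gamma\in\R^{r\times c}$. Splitting $Y_k$ into $x_k\in\R^c$ and $y_k\in\R^r$ we get
\begin{equation}\label{triangular}
 x_k=S_k+v_k,\qquad y_k=\Gamma x_k+u_k,
\end{equation}
where $u_k=UX_k$ and $v_k=U'X_k$ with $U=(-\Gamma,I_r)C_2$ and $U'=(I_c,0)C_2$.

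\paragraph{Block locations.}
Fix a bounded odd function $\psi:\R\to\R$ whose derivative is positive, bounded and Lipschitz, such as $\arctan$. It acts on vectors coordinatewise. For $\Gamma'\in\R^{r\times c}$ let $\wh\mu_j(\Gamma')$ be the unique solution $t\in\R^r$ of
\[
 \sum_{k\in\mathcal B_j}\psi(y_k-\Gamma'x_k-t)=0 .
\]

\paragraph{Block regression.}
For $f=(f_1,\dots,f_K)$ with $f_j\in\R^r$, let $\sR(f)\in\R^{r\times c}$ be the coefficient of $x_{j\ell}$ in the least squares regression of $f_j$ on $(1,x_{j\ell},\Delta_jx)$.

\begin{definition}
Let $\Gamma_0=\sR\big((y_{j\ell})_j\big)$ and $\Gamma_{i+1}=\Gamma_i+\sR\big((\wh\mu_j(\Gamma_i))_j\big)$. The \emph{block estimator} is $\wh\Gamma_n=\Gamma_{\lceil\log n\rceil}$. Further,
\[
 \wh M_n=\ell\sum_{j=1}^K\check x_j\check x_j\T,\qquad
 \wh\Omega_n=\frac{\ell}{K-2c-1}\sum_{j=1}^K\check\mu_j\check\mu_j\T,
\]
where $\check x_j$ is the residual of $x_{j\ell}$ on $(1,\Delta_jx)$ and $\check\mu_j$ is the residual of $\wh\mu_j(\wh\Gamma_n)$ on $(1,x_{j\ell},\Delta_jx)$.
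\end{definition}

So $\wh M_n^{-1}\otimes\wh\Omega_n$ is the ordinary least squares covariance estimate of the block regression.

\subsection{Normalizing matrices and scores}\label{sec:scores}

Let $\bar S$ and $\bar\zeta$ be the averages of $S_k$ and $\zeta_k$ over $1\le k\le n$. The trend will be normalized by the random matrices
\[
 M_n=\sum_{k=1}^n(S_k-\bar S)(S_k-\bar S)\T,\qquad
 Q_n=\sum_{k=1}^n(\zeta_k-\bar\zeta)(\zeta_k-\bar\zeta)\T,\qquad T_n=\sqrt n\,M_n^{-1/2}.
\]
Its normalized levels, block increments and block oscillations are
\[
 \tau_k=T_n(S_k-\bar S),\qquad q_j=Q_n^{-1/2}(\Delta_jS-\ell\bar\zeta),\qquad
 \osc_j=\max_{(j-1)\ell\le k\le j\ell}\|\tau_k-\tau_{j\ell}\|.
\]
The directions of finite variance form the subspace $H=\{a\in\R^c:\E(a\T\zeta_1)^2<\infty\}$. Let $P_H$ and $P_\perp$ be the orthogonal projections onto $H$ and $H^\perp$. Put $\wt\zeta_k=P_H\zeta_k-\E P_H\zeta_k$, with covariance matrix $\Sigma_H$.

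Let $\mu\in\R^r$ solve $\E\psi(u_0-\mu)=0$, let $\gamma=\E\psi'(u_0-\mu)$, and define the scores and their martingale part by
\[
 w_k=\diag(\gamma)^{-1}\psi(u_k-\mu),\qquad
 w_k^\circ=\sum_{i\ge0}\big(\E[w_{k+i}\mid\mathcal F_k]-\E[w_{k+i}\mid\mathcal F_{k-1}]\big).
\]
The series converges in $L^2$ by Lemma~\ref{lem:mart}. With $\Lambda=\E[w_1^\circ\wt\zeta_1\T]\Sigma_H^+$, which satisfies $\Lambda=\Lambda P_H$, set
\begin{equation}\label{Omega}
 \omega_k=w_k^\circ-\Lambda\wt\zeta_k,\qquad \Omega=\E[\omega_1\omega_1\T].
\end{equation}
Then $\E[\omega_1\wt\zeta_1\T]=0$. Finally, the block scores
\[
 \cE_j=\ell^{-1/2}\sum_{k\in\mathcal B_j}\big(\E[w_k\mid\eta_i,\,i\in\mathcal B_j]-\Lambda\wt\zeta_k\big),\qquad 1\le j\le K,
\]
are iid and centered, and their second moments are bounded in $n$ by Lemma~\ref{lem:mart}.

\section{Consistency of the estimators}\label{sec:cons}

\subsection{Super-consistency of the QML estimator}

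\begin{theorem}\label{thm:qmlcons}
Under Assumption~\ref{A}, $n(\wh\vt_{n,1}-\vt_1^0)=O_p(1)$ and $\wh\vt_{n,2}\cip\vt_2^0$.
\end{theorem}

\subsubsection{Proof of Theorem~\ref{thm:qmlcons}}

Let $W_\eta$ be a Brownian motion with the covariance matrix of $\eta_1$, let $W$ consist of its first $c$ coordinates, and put $W_\ve=\sum_i\mathsf c_i(\vt^0)W_\eta$. By (Q3), $W_\ve$ has covariance matrix $V$.

\begin{lemma}\label{lem:moments}
Let Assumption~\ref{A} hold.
\begin{enumerate}
\item[(a)] $G_n$ and its derivatives up to order two converge almost surely to those of $G$, uniformly on $\Theta$.
\item[(b)] $R_n$ and its first derivatives are $O_p(1)$, uniformly on $\Theta$.
\item[(c)] With $\Lambda_0=\sum_{i\ge1}\E[\ve_0\zeta_{-i}\T]$,
\[
 \big(\mathcal M_n,\;R_n(\vt^0)-\Lambda_0\big)\cid\Big(\int_0^1WW\T dt,\;\int_0^1dW_\ve\,W\T\Big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By (Q1) the summands and their derivatives are bounded by the integrable variable $\fC(1+\sum_i\rho^i\|\eta_{k-i}\|)^2$. Apply the ergodic theorem in $C(\Theta)$.

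(b) We have $R_n(\vt)=\sum_i\mathsf c_i(\vt)R_{n,i}$ with $R_{n,i}=n^{-1}\sum_k\eta_{k-i}S_{k-1}\T$. With $k'=\max(k-i-1,0)$ write $S_{k-1}=Z+(S_{k'}-Z)+(S_{k-1}-S_{k'})$. The middle term contributes to $nR_{n,i}$ a sum of martingale differences with second moment $O(n^2)$. The other two terms are bounded by the Cauchy--Schwarz inequality. Hence $\E\|R_{n,i}\|\le\fC(1+i)$, and (Q1) gives the claim.

(c) For fixed $i\ge1$, the same decomposition and the ergodic theorem give $R_{n,i}=R_{n,0}+\E[\eta_1\zeta_1\T]+o_p(1)$. By the bound in (b) we may sum over $i$, so that $R_n(\vt^0)=\sum_i\mathsf c_i(\vt^0)R_{n,0}+\Lambda_0+o_p(1)$. For centered iid vectors with finite variance, $(\mathcal M_n,R_{n,0})$ converges weakly to $(\int WW\T dt,\int dW_\eta W\T)$; see Chan and Wei~\cite[Theorem 2.4]{CW}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:qmlcons}]
Since $\vt_1^0$ is an interior point, a function $f$ which is bounded by $b$ on $\Theta$ together with its gradient satisfies $|f(\vt)-f(\vt_1^0,\vt_2)|\le\fC b\|\vt_1-\vt_1^0\|$. Put $t=n(\vt_1-\vt_1^0)$. By \eqref{split}, (Q5) and Lemma~\ref{lem:moments}, uniformly on $\Theta$,
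\[
 n\big(\wh\cL_n(\vt)-\wh\cL_n(\vt_1^0,\vt_2)\big)=n^2\tr\big(P(\vt)\T V_\vt^{-1}P(\vt)\mathcal M_n\big)+O_p(1)\|t\|.
\]
By (Q2) the first term on the right is at least $\lambda_{\min}(\mathcal M_n)\|t\|^2/\fC$, and $1/\lambda_{\min}(\mathcal M_n)=O_p(1)$. The left side is non-positive at $\wh\vt_n$, which proves the first claim. Now \eqref{split} and (Q5) turn $\wh\cL_n(\wh\vt_n)\le\wh\cL_n(\vt^0)$ into $G_n(\vt_1^0,\wh\vt_{n,2})\le G_n(\vt^0)+O_p(1/n)$. The second claim follows from Lemma~\ref{lem:moments}(a) and (Q4).
\end{proof}

\subsection{Consistency of the rank estimator}

\begin{proposition}\label{prop:rank}
Under Assumption~\ref{B}, $\P(\wh I_n=I^0)\to1$. In particular, $|\wh I_n|$ is consistent for $c$.
\end{proposition}

\begin{proof}
If the rows $I$ of $C_1$ are linearly dependent, then $a\T Y^I_k$ is a linear function of $X_k$ for some unit vector $a$. By \eqref{skeleton} the smallest eigenvalue is then $o_p(\sqrt n)$. On the other hand,
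\[
 \sum_j\Delta_jS(\Delta_jS)\T\ge Q_n^{1/2}\Big(\sum_jq_jq_j\T\Big)Q_n^{1/2}.
\]
If the rows are independent, Lemma~\ref{lem:trend}(a,d) and \eqref{skeleton} therefore show that the reciprocal of the smallest eigenvalue is $O_p(1/n)$.
\end{proof}

\subsection{Super-consistency of the block estimator}

\begin{theorem}\label{thm:rate}
Under Assumption~\ref{B}, the matrices
\[
 J_{n,1}=K^{-1/2}\sum_{j=1}^K\cE_j\tau_{j\ell}\T,\qquad J_{n,2}=K^{-1/2}\sum_{j=1}^K\cE_jq_j\T
\]
are $O_p(1)$, and
\begin{equation}\label{expansion}
 (\wh\Gamma_n-\Gamma)M_n^{1/2}=J_{n,1}+O_p(\|J_{n,2}\|)+o_p(1).
\end{equation}
\end{theorem}

Together with Lemma~\ref{lem:trend}(a,b) this gives the following rates.

\begin{corollary}\label{cor:rate}
We have $n(\wh\Gamma_n-\Gamma)=O_p(1)$ and $n(\wh\Gamma_n-\Gamma)P_\perp\cip0$. If no non-zero linear combination of the trends has finite variance, then $\wh\Gamma_n-\Gamma=o_p(1/n)$.
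\end{corollary}

\subsubsection{Proof of Theorem~\ref{thm:rate}}

The block regression is unchanged if we replace its regressors by
\[
 z_j=\begin{pmatrix}K^{-1/2}\\ K^{-1/2}T_n(x_{j\ell}-\bar S)\\ Q_n^{-1/2}(\Delta_jx-\ell\bar\zeta)\end{pmatrix}.
\]

\begin{lemma}\label{lem:design}
$\sum_jz_jz_j\T=I_{2c+1}+O_p(K^{-1/2})$. In particular, $\wh M_n\sim M_n$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:trend}(a,b), $T_n$ and $Q_n^{-1/2}$ are $O_p(n^{-1/2})$. So \eqref{skeleton} gives
\begin{equation}\label{zapprox}
 \max_j\big\|z_j-(K^{-1/2},K^{-1/2}\tau_{j\ell}\T,q_j\T)\T\big\|=o_p(n^{-1/3}),
\end{equation}
and this error is negligible. By definition $\sum_k\tau_k=0$, $n^{-1}\sum_k\tau_k\tau_k\T=I_c$ and $\sum_jq_j=0$. Lemma~\ref{lem:trend}(c) implies $K^{-1}\sum_j\osc_j=O_p(K^{-1/2})$ and $\max_k\|\tau_k\|=O_p(1)$. Hence
\begin{equation}\label{riemann}
 K^{-1}\sum_j\tau_{j\ell}=O_p(K^{-1/2}),\qquad K^{-1}\sum_j\tau_{j\ell}\tau_{j\ell}\T=I_c+O_p(K^{-1/2}).
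\end{equation}
The remaining entries are covered by Lemma~\ref{lem:trend}(d). Finally, $M_n^{-1/2}\wh M_nM_n^{-1/2}$ is the inverse of the middle diagonal block of $(\sum_jz_jz_j\T)^{-1}$.
\end{proof}

Put $\|D\|_n=\|DM_n^{1/2}\|$ for $D\in\R^{r\times c}$, and $|f|_\ell^2=\ell\sum_j\|f_j\|^2$. Then
\begin{equation}\label{Rformula}
 \sR(f)M_n^{1/2}\ \text{ is the middle block of }\ \sqrt\ell\,\Big(\sum_jf_jz_j\T\Big)\Big(\sum_jz_jz_j\T\Big)^{-1}.
\end{equation}
By Lemma~\ref{lem:design}, with probability tending to one,
\begin{equation}\label{Rbound}
 \|\sR(f)\|_n\le2|f|_\ell\qquad\text{for all }f.
\end{equation}

\begin{lemma}\label{lem:linear}
There are random variables $\epsilon_n\cip0$ such that, with probability tending to one, for all $D$ with $\|D\|_n\le n^{5/8}$,
\begin{equation}\label{linear}
 \wh\mu_j(\Gamma+D)=\kappa(D)-Dx_{j\ell}+\ell^{-1}\Lambda\Delta_jx+\ell^{-1/2}\cE_j+\varrho_j(D),
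\end{equation}
where $\kappa(D)$ does not depend on $j$ and $|\varrho(D)|_\ell\le\epsilon_n(1+\|D\|_n)$.
\end{lemma}

\begin{proof}
Since $M_n^{-1/2}=O_p(1/n)$, with probability tending to one all these $D$ satisfy $\|D\|\le n^{-1/3}$. By \eqref{triangular},
\[
 y_k-(\Gamma+D)x_k=(u_k-Dv_k)-DS_{j\ell}-D(S_k-S_{j\ell}).
\]
Let $\wt\mu_j(D)$ be the block location of $u_k-Dv_k$. Each coordinate of a block location is translation equivariant and non-decreasing in every data point. It therefore moves by at most the largest change in the data, and
\[
 \|\wh\mu_j(\Gamma+D)-\wt\mu_j(D)+DS_{j\ell}\|\le n^{-1/2}\|D\|_n\osc_j .
\]
By Lemma~\ref{lem:trend}(c) this error has $|\cdot|_\ell$-norm $O_p(K^{-1/2})\|D\|_n$. By \eqref{skeleton}, replacing $DS_{j\ell}$ with $Dx_{j\ell}$ adds an error of norm $o_p(1)\|D\|_n$. Next, let $\bar w_j=\ell^{-1}\sum_{k\in\mathcal B_j}w_k$. Lemma~\ref{lem:location} gives $\wt\mu_j(D)=\mu(D)+\bar w_j$ up to an error of norm $o_p(1)$, uniformly in $D$. By Lemma~\ref{lem:mart},
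\[
 \big\|\bar w_j-\ell^{-1/2}\cE_j-\ell^{-1}\Lambda\Delta_jS+\Lambda\E P_H\zeta_1\big\|_{L^2}\le\fC/\ell,
\]
which contributes $O_p(\sqrt{K/\ell})$. Replacing $\ell^{-1}\Lambda\Delta_jS$ with $\ell^{-1}\Lambda\Delta_jx$ contributes $o_p(1)$, again by \eqref{skeleton}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
We have $\E\tn{K^{-1/2}\cE}^2=2\E\|\cE_1\|^2\le\fC$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:trend}(d) give $J_{n,2}=O_p(1)$. The pairs $(\Delta_jS,\cE_j)$ are iid and $\tau_{j\ell}=\tau_0+\sum_{i\le j}T_n\Delta_iS$. So \eqref{calculus} and Lemma~\ref{lem:trend}(c) give $J_{n,1}=O_p(1)$. By \eqref{zapprox},
\begin{equation}\label{Ez}
 \sum_j\cE_jz_j\T=\Big(K^{-1/2}\sum_j\cE_j,\;J_{n,1},\;\sqrt K\,J_{n,2}\Big)+o_p(1).
\end{equation}
Put $D^\circ=\sR(\ell^{-1/2}\cE)$. By \eqref{Rformula}, \eqref{Ez} and Lemma~\ref{lem:design}, $D^\circ M_n^{1/2}$ has the form of the right side of \eqref{expansion}. In particular $\|D^\circ\|_n=O_p(1)$.

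Let $D_i=\Gamma_i-\Gamma$. Then $D_0=\sR((u_{j\ell})_j)$, and $\|D_0\|_n=o_p(n^{5/8})$ by \eqref{skeleton} and \eqref{Rbound}. The operator $\sR$ maps the sum of the first three terms on the right of \eqref{linear} to $-D$. Hence, as long as $\|D_i\|_n\le n^{5/8}$,
\begin{equation}\label{contraction}
 \|D_{i+1}-D^\circ\|_n\le2\epsilon_n(1+\|D_i\|_n).
\end{equation}
With probability tending to one, $2\epsilon_n\le e^{-1}$ and $2(1+\|D^\circ\|_n)\le n^{5/8}$. By induction all $D_i$ then stay in the ball of radius $n^{5/8}$, and $\|D_i\|_n\le e^{-i}n^{5/8}+2(1+\|D^\circ\|_n)$. For $i=\lceil\log n\rceil-1$ this bound is $O_p(1)$. One more use of \eqref{contraction} yields $\|\wh\Gamma_n-\Gamma-D^\circ\|_n\cip0$.
\end{proof}

\section{Asymptotic distributions of the estimators}\label{sec:dist}

\subsection{Asymptotic distribution of the QML estimator}

Let $P_i$ be the derivative of $P$ at $\vt^0$ with respect to the $i$th long-run parameter, and define
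\[
 \mathcal I=\Big[\int_0^1W(t)\T P_i\T V^{-1}P_jW(t)\,dt\Big]_{1\le i,j\le s_1}.
\]
By (Q2) the $P_i$ are linearly independent, so $\mathcal I$ is almost surely positive definite. The additional Assumption E of \cite{FS} is therefore not needed.

\begin{theorem}\label{thm:qml}
Let Assumption~\ref{A} hold.
\begin{enumerate}
\item[(a)] $n(\wh\vt_{n,1}-\vt_1^0)\cid\mathcal I^{-1/2}\cN_0$, where $\cN_0$ is a standard normal vector independent of $W$.
\item[(b)] If moreover $\E\|L(1)\|^4<\infty$ and $Z_{st}$ is non-singular, then
\[
 \sqrt n(\wh\vt_{n,2}-\vt_2^0)\cid N(0,Z_{st}^{-1}I_{st}Z_{st}^{-1}),\qquad
 I_{st}=\lim_{n\to\infty}n\operatorname{Var}\big(\nabla_{\vt_2}G_n(\vt^0)\big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) \textbf{Step 1.} By Theorem~\ref{thm:qmlcons}, the gradient of $\wh\cL_n$ vanishes at $\wh\vt_n$ with probability tending to one, and $\wh t=n(\wh\vt_{n,1}-\vt_1^0)$ satisfies $nP(\wh\vt_n)=\sum_j\wh t_jP_j+o_p(1)$. Differentiating \eqref{split} and using (Q5) and Lemma~\ref{lem:moments}, we obtain
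\begin{equation}\label{foc}
 \sum_j\tr\big(P_i\T V^{-1}P_j\mathcal M_n\big)\wh t_j
 =\tr\big(P_i\T V^{-1}R_n(\vt^0)\big)-\tfrac12\partial_iG(\vt^0)+o_p(1).
\end{equation}

\textbf{Step 2.} We show that the constants cancel. By (Q3), the terms of $\partial_iG(\vt^0)$ which contain $\partial_iV_\vt$ add up to zero, and those which contain $\partial_i\mathsf k_j$ vanish. Thus
\[
 \tfrac12\partial_iG(\vt^0)=-\tr\big(\partial_i\Pi(\vt^0)\T V^{-1}\E[\ve_0(C_2X_{-1})\T]\big).
\]
Again by (Q3), $0=\sum_{j\ge1}\E[\ve_0\Delta Y_{-j}\T]=\Lambda_0C_1\T+\E[\ve_0(C_2X_{-1})\T]$, since the stationary part telescopes. Hence $\frac12\partial_iG(\vt^0)=\tr(P_i\T V^{-1}\Lambda_0)$. Now \eqref{foc} and Lemma~\ref{lem:moments}(c) give
\[
 \wh t\cid\mathcal I^{-1}\Big[\int_0^1W\T P_i\T V^{-1}dW_\ve\Big]_{1\le i\le s_1}.
\]

\textbf{Step 3.} The last argument is that of Johansen~\cite{Joh} for autoregressions. Let $\alpha=\alpha(\vt^0)$, and let the columns of $\alpha_\perp\in\R^{d\times c}$ span the orthogonal complement of its range. Summing the moving average coefficients in the definition of $\ve_k$ gives
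\[
 \alpha_\perp\T W_\ve=\alpha_\perp\T\Big(I_d-\sum_j\mathsf k_j(\vt^0)\Big)C_1W .
\]
The left side has a non-singular covariance matrix, so $W$ is a linear function of $\alpha_\perp\T W_\ve$. This process is uncorrelated with $\alpha\T V^{-1}W_\ve$, hence independent of it. Since $P_i=\alpha\,\partial_i\beta(\vt_1^0)\T C_1$, the vector of stochastic integrals is, given $W$, centered normal with covariance matrix $\mathcal I$.

(b) Both $P$ and $\nabla_{\vt_2}P$ vanish for $\vt_1=\vt_1^0$, so they are $O_p(1/n)$ at $\wh\vt_n$. By \eqref{split} and (Q5), $\nabla_{\vt_2}G_n(\wh\vt_n)=O_p(1/n)$. A Taylor expansion and Lemma~\ref{lem:moments}(a) give
\[
 (Z_{st}+o_p(1))\sqrt n(\wh\vt_{n,2}-\vt_2^0)=-\sqrt n\,\nabla_{\vt_2}G_n(\vt^0)+o_p(1).
\]
The gradient on the right is the average of a stationary sequence, which is centered by (Q4). Up to a constant, its terms are quadratic forms in linear processes with exponentially decaying coefficients. Since $\E\|\eta_0\|^4<\infty$, replacing $\eta_0$ by an independent copy changes the $k$th term by at most $\fC\rho^k$ in $L^2$. Summability of these changes implies the central limit theorem, with the limit of the variances as covariance matrix (Wu~\cite[Theorem 3]{Wu}).
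\end{proof}

\subsection{Asymptotic distribution of the block estimator}

Throughout this subsection Assumption~\ref{B} holds.

\subsubsection{Asymptotic independence of the scores and the trend}

\begin{lemma}\label{lem:coupling}
On an extension of the probability space there are, for each $n$, vectors $N_j$ and $\Delta_j^*$, $1\le j\le K$, with the following properties.
\begin{enumerate}
\item[(a)] The quadruples $(\Delta_jS,\Delta_j^*,\cE_j,N_j)$ are iid.
\item[(b)] $N_j$ has law $N(0,\Omega)$, and $(N_j)_j$ is independent of $(\Delta_j^*)_j$.
\item[(c)] $\tn{K^{-1/2}(\cE-N)}\cip0$ and $\tn{Q_n^{-1/2}(\Delta S-\Delta^*)}\cip0$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:trend}(a) there are numbers $b_n\to\infty$ with
\begin{equation}\label{bn}
 b_n\sqrt n\,\|Q_n^{-1/2}P_\perp\|\cip0 .
\end{equation}
Split $\zeta_k=\zeta_k^{<}+\zeta_k^{>}$, where $\zeta_k^{>}=\zeta_k\mathbf 1\{\|\zeta_k\|>b_n\}$.

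\textbf{Step 1.} We construct a copy of the noise which is independent of the large increments. Let $(\eta_k')$ be an independent copy of $(\eta_k)$. Put $\eta_k^*=\eta_k$ if $\max(\|\zeta_k\|,\|\zeta_k'\|)\le b_n$, and $\eta_k^*=\eta_k'$ otherwise. Given a non-zero value of $\zeta_k^>$, the vector $\eta_k^*=\eta_k'$ has the law of $\eta_1$. Given $\zeta_k^>=0$, it falls in a set $A$ with probability
\[
 \P(\eta_1\in A,\|\zeta_1\|>b_n)+\P(\|\zeta_1\|\le b_n)\,\P(\eta_1\in A\mid\|\zeta_1\|\le b_n)=\P(\eta_1\in A).
\]
So $(\eta_k^*)$ has the law of $(\eta_k)$ and is independent of $(\zeta_k^>)$. Moreover, $\P(\eta_k^*\ne\eta_k)\to0$.

\textbf{Step 2.} Let $\cH_j=\ell^{-1/2}\sum_{k\in\mathcal B_j}\wt\zeta_k$. Define $\omega_k^*$, $\wt\zeta_k^*$, $\cE_j^*$ and $\cH_j^*$ as the same functions of $(\eta_k^*)$ as the unstarred variables are of $(\eta_k)$. Approximating $\omega_0$ in $L^2$ by bounded functions of finitely many $\eta_k$ shows that $\E\|\omega_0-\omega_0^*\|^2\to0$. The differences $\omega_k-\omega_k^*$ are stationary martingale differences for the filtration generated by $(\eta_k,\eta_k')$. With Lemma~\ref{lem:mart} we get
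\[
 \|\cE_1-\cE_1^*\|_{L^2}\le\|\omega_0-\omega_0^*\|_{L^2}+\fC\ell^{-1/2}\to0,
\]
and in the same way $\|\cH_1-\cH_1^*\|_{L^2}\to0$.

\textbf{Step 3.} By Lemma~\ref{lem:mart} and the central limit theorem for stationary ergodic martingale differences~\cite{Bil}, $(\cE_1^*,\cH_1^*)$ converges to $N(0,\diag(\Omega,\Sigma_H))$, weakly and with its second moments. This is convergence in the quadratic Wasserstein distance~\cite[Lemma 8.3]{BF}. We can therefore define $(N_j,N_j')$ with exactly this normal law, as a function of $(\cE_j^*,\cH_j^*)$ and a new independent uniform variable, so that its $L^2$-distance from $(\cE_j^*,\cH_j^*)$ tends to zero. We use the same function for all $j$. The three families $(N_j)$, $(N_j')$ and $(\zeta_k^>)$ are independent. Put
\[
 \Delta_j^*=\sqrt\ell\,N_j'+\ell\,\E P_H\zeta_1+P_\perp\sum_{k\in\mathcal B_j}\big(\zeta_k^>+\E\zeta_1^<\big).
\]
Then (a) and (b) hold, and
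\[
 \Delta_jS-\Delta_j^*=\sqrt\ell\,(\cH_j-N_j')+P_\perp\sum_{k\in\mathcal B_j}\big(\zeta_k^<-\E\zeta_1^<\big).
\]
Centered iid vectors $d_1,\dots,d_K$ satisfy $\E\tn{d}^2=2K\E\|d_1\|^2$. This gives the first part of (c), and also
\[
 \tn{Q_n^{-1/2}(\Delta S-\Delta^*)}\le\|Q_n^{-1/2}\|\,o_p(\sqrt n)+\|Q_n^{-1/2}P_\perp\|\,O_p(b_n\sqrt n).
\]
The right side is $o_p(1)$ by Lemma~\ref{lem:trend}(a) and \eqref{bn}.
\end{proof}

\subsubsection{Asymptotic behavior of the score matrices}

Let $S_j^*$ be $\sum_{i\le j}\Delta_i^*$ minus the average of these sums over $1\le j\le K$. Define
\[
 M_n^*=\ell\sum_{j=1}^KS_j^*(S_j^*)\T,\qquad \cN_n=\sqrt\ell\sum_{j=1}^KN_j(S_j^*)\T(M_n^*)^{-1/2}.
\]
By Lemma~\ref{lem:coupling}(b), given $(\Delta_j^*)_j$ the columns of $\cN_n$ are independent with law $N(0,\Omega)$. If $M_n^*$ is singular, let $\cN_n$ be an independent matrix with this law. Then $\cN_n$ is independent of $M_n^*$.

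\begin{proposition}\label{prop:score}
$M_n^*\sim M_n$, $\;J_{n,1}=\cN_n+o_p(1)\;$ and $\;J_{n,2}\cip0$.
\end{proposition}

\begin{proof}
Put $\tau_j^*=T_nS_j^*$ and $d_j=T_n(\Delta_jS-\Delta_j^*)$. Lemma~\ref{lem:coupling}(c) and $T_nQ_n^{1/2}=O_p(1)$ give $\tn d\cip0$. We have $\tau_{j\ell}-\tau_j^*=d_0+\sum_{i=1}^jd_i$ with a random vector $d_0$. By \eqref{calculus} the partial sums are $o_p(1)$ uniformly in $j$. Averaging over $j$ and using \eqref{riemann} shows that $d_0\cip0$. Consequently, again by \eqref{riemann},
\[
 M_n^{-1/2}M_n^*M_n^{-1/2}=K^{-1}\sum_j\tau_j^*(\tau_j^*)\T\cip I_c .
\]
By \eqref{calculus}, Lemma~\ref{lem:coupling}(a,c) and Lemma~\ref{lem:trend}(c), both
\[
 K^{-1/2}\sum_j(\cE_j-N_j)\Big(\tau_0+\sum_{i=1}^jT_n\Delta_iS\Big)\T\qquad\text{and}\qquad
 K^{-1/2}\sum_jN_j\Big(d_0+\sum_{i=1}^jd_i\Big)\T
\]
tend to zero in probability. Therefore
\[
 J_{n,1}=K^{-1/2}\sum_jN_j(\tau_j^*)\T+o_p(1)=\cN_n(M_n^*)^{1/2}M_n^{-1/2}+o_p(1)=\cN_n+o_p(1),
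\]
where the last step is Lemma~\ref{lem:root}.

Let $q_j^*=Q_n^{-1/2}(\Delta_j^*-K^{-1}\sum_i\Delta_i^*)$. Lemma~\ref{lem:coupling}(c) gives $\sum_j\|q_j-q_j^*\|^2\cip0$, so $\sum_j\|q_j^*\|^2=O_p(1)$. By the Cauchy--Schwarz inequality, $J_{n,2}=K^{-1/2}\sum_jN_j(q_j^*)\T+o_p(1)$. The coordinate sequences of $(q_j^*)_j$ lie in a subspace of $\R^K$ which has dimension at most $c$ and is determined by $(\Delta_j^*)_j$. The projections of the coordinate sequences of $(N_j)_j$ onto this subspace have total expected squared norm at most $c\tr\Omega$. Hence $\sum_jN_j(q_j^*)\T=O_p(1)$, and $J_{n,2}\cip0$.
\end{proof}

\subsubsection{Asymptotic mixed normality of the block estimator}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{B} hold, and let $\Omega$ be as in \eqref{Omega}.
\begin{enumerate}
\item[(a)] We have $\wh\Omega_n\cip\Omega$, $\;\wh M_n\sim M_n\sim M_n^*$ and
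\[
 (\wh\Gamma_n-\Gamma)\wh M_n^{1/2}=\cN_n+o_p(1),
\]
where $\cN_n$ has independent $N(0,\Omega)$ columns and is independent of $M_n^*$.
\item[(b)] Let also Assumption~\ref{C} hold. Then $\Omega$ is positive definite and
\[
 \vect\big(\wh\Omega_n^{-1/2}(\wh\Gamma_n-\Gamma)\wh M_n^{1/2}\big)\cid N(0,I_{rc}).
\]
For every $A\in\R^{p\times rc}$ of rank $p$, the vector $g_n=A\vect(\wh\Gamma_n-\Gamma)$ satisfies
\[
 g_n\T\big[A(\wh M_n^{-1}\otimes\wh\Omega_n)A\T\big]^{-1}g_n\cid\chi_p^2 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Theorem~\ref{thm:rate} and Proposition~\ref{prop:score} give $(\wh\Gamma_n-\Gamma)M_n^{1/2}=\cN_n+o_p(1)$. The equivalences are in Lemma~\ref{lem:design} and Proposition~\ref{prop:score}. By Lemma~\ref{lem:root} we may replace $M_n$ with $\wh M_n$ or with $M_n^*$.

By \eqref{linear}, $\check\mu_j$ is the residual of $\ell^{-1/2}\cE_j+\varrho_j(\wh\Gamma_n-\Gamma)$, and $|\varrho(\wh\Gamma_n-\Gamma)|_\ell\cip0$. Thus
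\[
 \wh\Omega_n=\frac1K\sum_j\cE_j\cE_j\T-\frac1K\Big(\sum_j\cE_jz_j\T\Big)\Big(\sum_jz_jz_j\T\Big)^{-1}\Big(\sum_jz_j\cE_j\T\Big)+o_p(1).
\]
The first term tends to $\Omega$ by Lemma~\ref{lem:coupling}. The second tends to zero by \eqref{Ez}, because $J_{n,2}\cip0$.

(b) Lemma~\ref{lem:posdef} shows that $\Omega$ is positive definite, and the first limit follows from (a). Moreover, with $\Sigma_n=(M_n^*)^{-1}\otimes\Omega$ we have $g_n=A\Sigma_n^{1/2}(\mathcal Z_n+o_p(1))$, where $\mathcal Z_n$ is standard normal and independent of $\Sigma_n$. So $g_n\T(A\Sigma_nA\T)^{-1}g_n$ is the squared norm of the projection of $\mathcal Z_n+o_p(1)$ onto a $p$-dimensional subspace independent of $\mathcal Z_n$. It converges weakly to $\chi^2_p$. By (a), $\wh M_n^{-1}\otimes\wh\Omega_n$ lies between $(1-o_p(1))\Sigma_n$ and $(1+o_p(1))\Sigma_n$, which completes the proof.
\end{proof}

If a deterministic normalization exists, the theorem takes the familiar form.

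\begin{corollary}\label{cor:limit}
Let Assumption~\ref{B} hold, and suppose that $a_n^{-2}M_n\cid M$ for numbers $a_n>0$ and an almost surely positive definite $M$. Then
\[
 a_n(\wh\Gamma_n-\Gamma)\cid\cN M^{-1/2},
\]
where $\cN$ has independent $N(0,\Omega)$ columns and is independent of $M$.
\end{corollary}

For a centered trend with finite variance this applies with $a_n=n$, by Donsker's theorem. For a strictly $\alpha$-stable trend, $0<\alpha\le2$, it applies with $a_n=n^{1/2+1/\alpha}$, by self-similarity. The tails of the stationary part do not affect the rate.

\section{Sharpness of the results}\label{sec:sharp}

\subsection{A bivariate state space model}\label{sec:example}

Take $d=m=N=2$, $c=1$, $Z=0$, zero starting value of the filter, and
\[
 A_2=-1,\quad B_1=(1,0),\quad B_2=(0,1),\quad C_1=(1,\vt_1)\T,\quad C_2=(0,1)\T .
\]
In the quasi-likelihood the covariance matrix of $L=(L_1,L_2)\T$ is $\vt_2I_2$, and $\Theta$ is a compact rectangle in $\R\times(0,\infty)$. Since $(C_1,C_2)$ is invertible, the state is observed and the likelihood is explicit. With $\wt x_k=S_k-e^{-h}S_{k-1}$ and $\sigma^2=(1-e^{-2h})/2$,
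\[
 \wh\cL_n(\vt)=\text{const}+2\log\vt_2+\frac1{n\vt_2}\sum_{k=1}^n
 \Big[\frac{\zeta_k^2}h+\frac{(\xi_k-(\vt_1-\vt_1^0)\wt x_k)^2}{\sigma^2}\Big],
\]
where $\xi_1$ is to be replaced by $X_1$. So $\wh\vt_{n,1}$ is the point of $\Theta_1$ nearest to
\[
 \vt_1^0+\frac{\sum_k\wt x_k\xi_k+O_p(1)}{\sum_k\wt x_k^2}.
\]

\emph{Two moments in Theorem~\ref{thm:qml}(a).} Let $L_1$ be a Brownian motion and $L_2$ an independent symmetric $\alpha$-stable process, $\alpha<2$. Given $L_1$, the sum $\sum_k\wt x_k\xi_k$ has the law of $(\sum_k|\wt x_k|^\alpha)^{1/\alpha}\xi_1$. Hence the fraction above, multiplied by $n^{3/2-1/\alpha}$, has an almost surely non-zero weak limit. It follows that $n|\wh\vt_{n,1}-\vt_1^0|\cip\infty$, although $L$ has all moments of order less than $\alpha$. For $\alpha\le2/3$ the QML estimator is inconsistent. The block estimator is mixed normal at rate $n$ for every $\alpha$.

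\emph{Four moments in Theorem~\ref{thm:qml}(b).} Let $L$ be centered with covariance matrix $\vt_2^0I_2$ and $\E L_1(1)^4=\infty$. Then
\[
 \wh\vt_{n,2}=\frac1{2n}\sum_{k=1}^n\Big(\frac{\zeta_k^2}h+\frac{\xi_k^2}{\sigma^2}\Big)+O_p(1/n).
\]
The summands are iid with infinite variance, so $\sqrt n(\wh\vt_{n,2}-\vt_2^0)$ is not tight.

\subsection{A lower bound for the rate}

The error of the block estimator is $O_p(1)$ in the norm $\|\cdot\|_n$. Changes of $\Gamma$ which are $o_p(1)$ in this norm cannot be detected, even if the short-run dynamics and the law of $L$ are known.

\begin{proposition}\label{prop:lower}
Let Assumptions~\ref{B} and~\ref{C} hold, let $Z=0$, and let the Gaussian part of $L$ have a non-singular covariance matrix. Let $D_n$ be deterministic matrices with $\|D_n\|_n\cip0$. Then there are matrices $C_{1,n}$ whose cointegration space is the row space of $(-\Gamma-D_n,I_r)$, such that replacing $C_1$ by $C_{1,n}$ changes the law of $(Y_0,\dots,Y_n)$ by $o(1)$ in total variation.
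\end{proposition}

\begin{proof}
Since $(-\Gamma,I_r)(C_1,C_2)=(0,U)$, the matrix $U$ has rank $r$ and $UU^+=I_r$. As $D_n\to0$, for large $n$ we may put
\[
 E_n=U^+(I_r-D_nU'U^+)^{-1}D_n,\qquad C_{1,n}=C_1+C_2E_n .
\]
Then $C_{1,n}$ has rank $c$, and $(-\Gamma-D_n,I_r)C_{1,n}=UE_n-D_n-D_nU'E_n=0$. Replacing $C_1$ by $C_{1,n}$ amounts to replacing $X_k$ by $X_k+E_nS_k$, that is, to shifting $\xi_k$ by $E_nS_k-FE_nS_{k-1}$ for $1\le k\le n$.

The pair formed by $\diag(0,A_2)$ and $(B_1\T,B_2\T)\T$ is controllable, because its two blocks are controllable and have disjoint spectra. So the Gaussian part of $\eta_k$ is non-singular. We may thus write $\xi_k=\xi_k'+g_k$, where the $g_k$ are iid $N(0,\sigma^2I_{N-c})$ with $\sigma>0$, and independent of $X_0$ and of all $(\zeta_k,\xi_k')$. Given the latter variables, the two models differ by a deterministic shift of $(g_k)$. Their total variation distance is therefore at most
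\[
 \E\min\Big\{1,\fC\Big(\sum_{k=1}^n\|D_nS_k\|^2\Big)^{1/2}\Big\}.
\]
Since $S_0=0$, we have $D_nS_k=n^{-1/2}D_nM_n^{1/2}(\tau_k-\tau_0)$. By Lemma~\ref{lem:trend}(c) the sum is $O_p(\|D_n\|_n^2)=o_p(1)$.
\end{proof}

In the situation of Corollary~\ref{cor:limit}, the proposition applies to every sequence $0\ne D_n=o(1/a_n)$. No estimator is then within $\|D_n\|/3$ of the true value with probability tending to one in both models. In this sense the rate $a_n$ is optimal.

\section{Conclusion}\label{sec:concl}

The limit theory of the QML estimator in \cite{FS} holds under two moments for the long-run parameters and under four for the short-run parameters, and it fails below these orders. For the cointegration space, the restriction comes from the Gaussian criterion. The block estimator is mixed normal for every non-degenerate L\'evy trend, it adapts its rate to the trend, and it yields standard confidence sets without any knowledge of the tails.

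The results have limits. The block estimator does not estimate the short-run parameters. It also makes no use of $\E L(1)=0$ and works with a centered Gram matrix, so QML remains preferable in a correctly specified centered Gaussian model. The theorems hold for each fixed law of $L$; we claim no uniformity over these laws and have not studied the choice of $K$ and $\psi$ in finite samples. Finally, the model exists as soon as $B_2L$ has a logarithmic moment, and we do not know whether an analogue of Theorem~\ref{thm:main} holds under that condition alone.

\appendix

\section{Auxiliary results}

\subsection{Exchangeable vectors}

The bounds below hold simultaneously for all directions. This is what allows random normalizing matrices.

\begin{lemma}\label{lem:exch}
Let $z_1,\dots,z_\nu$, $\nu\ge4$, be exchangeable random vectors in $\R^p$. The following hold with $\fC$ depending only on $p$.
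\begin{enumerate}
\item[(a)] For deterministic numbers $\pi_{ij}$ there is a random variable $\Xi$ with $\E\Xi^2\le\fC\nu^{-2}\sum_{i,j}\pi_{ij}^2$ and
\[
 \Big|\sum_{i\ne j}\pi_{ij}(a\T z_i)(b\T z_j)\Big|\le\Xi\,\tn{a\T z}\,\tn{b\T z}\qquad\text{for all }a,b\in\R^p .
\]
\item[(b)] For $l\le\nu$ there is a random variable $\Xi'$ with $\E\Xi'^2\le\fC l/\nu$ and
\[
 \max_{k\le l}\Big|\sum_{i\le k}a\T z_i\Big|\le\Xi'\,\tn{a\T z}\qquad\text{for all }a\in\R^p .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The matrix $\Sigma=\sum_jz_jz_j\T+(\sum_jz_j)(\sum_jz_j)\T$ is a symmetric function of the $z_j$. So the vectors $\wt z_j=(\Sigma^{1/2})^+z_j$ are exchangeable, and each of their coordinate sequences has $\tn\cdot\le1$. Moreover $a\T z_j=(\Sigma^{1/2}a)\T\wt z_j$ and $\|\Sigma^{1/2}a\|=\tn{a\T z}$. We take $\Xi=\|\sum_{i\ne j}\pi_{ij}\wt z_i\wt z_j\T\|$ and $\Xi'=\max_{k\le l}\|\sum_{i\le k}\wt z_i\|$. It remains to bound second moments for two coordinate sequences $(s_j)$ and $(t_j)$ of $(\wt z_j)$.

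(a) Every power sum $\sum_js_j^ut_j^v$ with $u+v\ge1$ is at most one in absolute value. Let $i\ne j$ and $i'\ne j'$, and suppose that these indices take $k\in\{2,3,4\}$ distinct values. By exchangeability, $\E[s_it_js_{i'}t_{j'}]$ is the expected average of this monomial over all $\nu(\nu-1)\cdots(\nu-k+1)$ choices of distinct indices. By inclusion--exclusion, the sum over distinct indices is a fixed polynomial in the power sums. Hence $|\E[s_it_js_{i'}t_{j'}]|\le\fC\nu^{-k}$. For given $(i,j)$ there are at most $\fC\nu^{k-2}$ such pairs $(i',j')$. Now expand the square and use $2|\pi_{ij}\pi_{i'j'}|\le\pi_{ij}^2+\pi_{i'j'}^2$.

(b) The mean $\bar s$ satisfies $|l\bar s|\le l/\nu$. Let $\Upsilon_k=\sum_{i\le k}(s_i-\bar s)$. By exchangeability, $\Upsilon_k/(\nu-k)$, $k<\nu$, is a martingale, and $\E\Upsilon_l^2\le l(\nu-l)/(\nu(\nu-1))\le l/\nu$. For $l\le\nu/2$, Doob's inequality gives $\E\max_{k\le l}\Upsilon_k^2\le16\,l/\nu$. A longer range is cut into at most three such pieces.
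\end{proof}

In particular, let $a_j=Az_j$ and $b_j=Bz_j$, where $A$ and $B$ are arbitrary random matrices. Taking $\pi_{ij}=\mathbf 1\{i<j\}$ and bounding the diagonal by the Cauchy--Schwarz inequality, we get
\begin{equation}\label{calculus}
 \max_j\Big\|\sum_{i\le j}a_i\Big\|=O_p(1)\,\tn a,\qquad
 \Big\|\sum_jb_j\Big(\sum_{i\le j}a_i\Big)\T\Big\|=O_p(1)\,\tn a\,\tn b,
\end{equation}
uniformly in $\nu$ and in the law of $(z_j)$.

\subsection{Random walks without moments}

\begin{lemma}\label{lem:trend}
Let the $\zeta_k$ be iid and non-degenerate. With the notation of Section~\ref{sec:scores} the following hold.
\begin{enumerate}
\item[(a)] $\sqrt n\,Q_n^{-1/2}=O_p(1)$ and $\sqrt n\,Q_n^{-1/2}P_\perp\cip0$.
\item[(b)] For all integers $1\le J<n/2$, with $\fC$ depending only on $c$,
\[
 \P\Big(M_n\ge\frac n{8\pi^2J}\big(Q_n+n^2\bar\zeta\bar\zeta\T\big)\Big)\ge1-\frac{\fC}J .
\]
Consequently $T_nQ_n^{1/2}=O_p(1)$ and $\tn{(T_n\zeta_k)_{k\le n}}=O_p(1)$.
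\item[(c)] $\max_{0\le k\le n}\|\tau_k\|$, $\;\sum_j\osc_j^2\;$ and $\;\tn{(T_n\Delta_jS)_{j\le K}}$ are $O_p(1)$.
\item[(d)] $\sum_jq_jq_j\T=I_c+O_p(K^{-1/2})$ and $\sum_jq_j\tau_{j\ell}\T=O_p(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $Q_n/n=(2n^2)^{-1}\sum_{k,l}(\zeta_k-\zeta_l)(\zeta_k-\zeta_l)\T$. Keeping only the terms with $\|\zeta_k\|,\|\zeta_l\|\le R$ gives a lower bound which converges almost surely to
\[
 \Sigma_R=\tfrac12\E\big[(\zeta_1-\zeta_2)(\zeta_1-\zeta_2)\T\mathbf 1\{\|\zeta_1\|,\|\zeta_2\|\le R\}\big].
\]
For large $R$ this matrix is positive definite, so that
\[
 \limsup_{n\to\infty}\,n\,b\T Q_n^{-1}b\le b\T\Sigma_R^{-1}b=\max\{(a\T b)^2:a\T\Sigma_Ra\le1\}.
\]
As $R\to\infty$ these compact ellipsoids decrease to a subset of $H$. For $b\in H^\perp$ the maximum therefore tends to zero.

(b) We may assume $J\ge2$. For $a\in\R^c$ put $f_k=a\T(S_k-\bar S)$, $s_k=a\T(\zeta_k-\bar\zeta)$, $\sigma^2=a\T Q_na=\tn s^2$ and $\theta=n\,a\T\bar\zeta$. The cyclic differences $g_1=f_1-f_n$ and $g_k=f_k-f_{k-1}$, $2\le k\le n$, are
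\[
 g_k=s_k+\theta/n-\theta\,\mathbf 1\{k=1\}.
\]
The discrete Fourier transforms satisfy $|\wh g_j|=|1-e^{2\pi\mathrm ij/n}|\,|\wh f_j|\le2\pi J|\wh f_j|/n$ for $1\le j\le J$. Put $\pi_{kl}=J^{-1}\sum_{j=1}^J\cos(2\pi j(k-l)/n)$. By Parseval's identity,
\[
 a\T M_na=\sum_kf_k^2\ge\frac n{4\pi^2J^2}\sum_{j=1}^J|\wh g_j|^2=\frac n{4\pi^2J}\sum_{k,l}\pi_{kl}g_kg_l .
\]
The weights satisfy $\pi_{kk}=1$, $\sum_l\pi_{kl}=0$ and $\sum_l\pi_{kl}^2=n/(2J)$. Hence
\[
 \sum_{k,l}\pi_{kl}g_kg_l=\sigma^2+\theta^2+\sum_{k\ne l}\pi_{kl}s_ks_l-2\theta\sum_l\pi_{1l}s_l .
\]
Apply Lemma~\ref{lem:exch}(a) to the vectors $(\zeta_k-\bar\zeta,1/n)$, once with the weights $\pi_{kl}$ and once with the weights $(k,l)\mapsto\pi_{1l}$, pairing $s_l$ with the constant coordinate in the second case. By Markov's inequality, with probability at least $1-\fC/J$ and for all $a$ simultaneously,
\[
 \Big|\sum_{k\ne l}\pi_{kl}s_ks_l\Big|\le\frac{\sigma^2}4,\qquad\Big|\sum_l\pi_{1l}s_l\Big|\le\frac\sigma4 .
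\]
On this event $\sum_{k,l}\pi_{kl}g_kg_l\ge(\sigma^2+\theta^2)/2$, which is the stated inequality. The consequences follow from $T_nM_nT_n=nI_c$ and $\tn{a\T\zeta}^2\le2(\sigma^2+\theta^2)$.

(c) By Lemma~\ref{lem:exch}(b) and part (b), $\max_k\|\tau_k-\tau_0\|=O_p(1)$. Since $\sum_{k=1}^n\tau_k=0$, the first claim follows. The same lemma, applied with block $j$ placed first, gives $\osc_j\le2\Xi_j'\tn{T_n\zeta}$ with $\E\Xi_j'^2\le\fC/K$. This proves the second claim. The third follows from $\|T_n\Delta_jS\|\le\osc_j$ and $\sum_jT_n\Delta_jS=\tau_n-\tau_0$.

(d) The vectors $s_k=Q_n^{-1/2}(\zeta_k-\bar\zeta)$ satisfy $\tn s^2=c$. The matrix $\sum_jq_jq_j\T-I_c$ is the sum of $s_ks_l\T$ over the at most $n^2/K$ pairs $k\ne l$ which lie in a common block. So the first claim follows from Lemma~\ref{lem:exch}(a). For the second, apply \eqref{calculus} to the exchangeable vectors $(\Delta_jS,\Delta_jS-\ell\bar\zeta)$, using (c) and $\sum_jq_j=0$.
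\end{proof}

\subsection{Matrix square roots}

The condition numbers of our matrices may diverge, so we need a relative perturbation bound. Bounds of this kind are due to Mathias~\cite{Mat}.

\begin{lemma}\label{lem:root}
If $M_n'\sim M_n$, then $(M_n')^{1/2}M_n^{-1/2}\cip I$.
\end{lemma}

\begin{proof}
Let $A=(M_n')^{1/2}$ and $B=M_n^{1/2}$, so that $A^2-B^2=A(A-B)+(A-B)B$. If $a$ and $b$ are unit eigenvectors of $A$ and $B$ with eigenvalues $s$ and $t$, this gives
\[
 a\T(A-B)B^{-1}b=\frac s{s+t}\,a\T A^{-1}(A^2-B^2)B^{-1}b .
\]
Summing the squares over orthonormal eigenbases, $\|AB^{-1}-I\|\le\|A^{-1}B\|\,\|B^{-1}A^2B^{-1}-I\|$. The first factor is $O_p(1)$ and the second is $o_p(1)$.
\end{proof}

\section{Properties of the scores}

Assumption~\ref{B} holds throughout. We repeatedly use that a bounded Lipschitz function $f$ satisfies $\|f(x)-f(x')\|^i\le\fC\|x-x'\|^\delta$ for $i=1,2$.

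\begin{lemma}\label{lem:mart}
The $w_k^\circ$ are stationary ergodic martingale differences in $L^2$, and for all $\ell$,
\[
 \Big\|\sum_{k=1}^\ell(w_k-w_k^\circ)\Big\|_{L^2}+\sum_{k=1}^\ell\big\|w_k-\E[w_k\mid\eta_1,\dots,\eta_\ell]\big\|_{L^2}\le\fC .
\]
In particular, $\|\cE_j-\ell^{-1/2}\sum_{k\in\mathcal B_j}\omega_k\|_{L^2}\le\fC\ell^{-1/2}$.
\end{lemma}

\begin{proof}
Replacing $(\eta_i)_{i\le0}$ by an independent copy changes $X_k$ by $F^k(X_0'-X_0)$, and so changes $w_k$ by at most $\fC\rho^k$ in $L^2$. By Jensen's inequality, both $\E[w_k\mid\mathcal F_0]$ and $w_k-\E[w_k\mid\eta_1,\dots,\eta_k]$ have $L^2$-norm at most $\fC\rho^k$. Thus $g_k=\sum_{i\ge1}\E[w_{k+i}\mid\mathcal F_k]$ converges in $L^2$, and $w_k-w_k^\circ=g_{k-1}-g_k$.
\end{proof}

\begin{lemma}\label{lem:location}
Let $\wt\mu_j(D)$ and $\mu(D)$ be the zeros in $t$ of $\sum_{k\in\mathcal B_j}\psi(u_k-Dv_k-t)$ and of $\E\psi(u_0-Dv_0-t)$, and let $\bar w_j=\ell^{-1}\sum_{k\in\mathcal B_j}w_k$. Then
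\[
 \max_{j\le K}\ \sup_{\|D\|\le n^{-1/3}}\|\wt\mu_j(D)-\mu(D)-\bar w_j\|=o_p(n^{-1/2}).
\]
\end{lemma}

\begin{proof}
The coordinates can be treated separately, so let $r=1$. Put $\Psi(D,t)=\E\psi(u_0-Dv_0-t)$. Both $\Psi$ and $\partial_t\Psi$ are $\delta$-H\"older in $D$ and Lipschitz in $t$. Hence
\begin{equation}\label{Psi}
 \partial_t\Psi=-\gamma+O(n^{-\delta/4})\quad\text{on}\quad
 \mathcal K_n=\{(D,t):\|D\|\le n^{-1/3},\ |t-\mu|\le n^{-\delta/4}\},
\end{equation}
and $|\mu(D)-\mu|\le\fC n^{-\delta/3}$ for $\|D\|\le n^{-1/3}$ and large $n$.

\textbf{Step 1.} Let $\phi_k(D,t)=\psi(u_k-Dv_k-t)-\psi(u_k-\mu)$, which has mean $\Psi(D,t)$. We claim that
\begin{equation}\label{equi}
 \max_j\sup_{\mathcal K_n}\Big|\ell^{-1}\sum_{k\in\mathcal B_j}\phi_k(D,t)-\Psi(D,t)\Big|=o_p(n^{-1/2}).
\end{equation}
With probability tending to one, $\max_{k\le n}\|v_k\|\le n^{2/\delta}$. Up to an error $O(1/n)$ we may then replace $\mathcal K_n$ by a net of mesh $n^{-3/\delta}$, whose cardinality is polynomial in $n$. Next let $p=\lceil\log^2n\rceil$ and replace $X_k$ by $\sum_{i<p}F^i\xi_{k-i}$. This changes $\phi_k$, uniformly on $\mathcal K_n$, by at most $\fC\|F^pX_{k-p}\|^\delta$. The mean of this bound decays faster than any power of $n$, so the change is negligible.

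The new summands are bounded and have second moment at most $\fC n^{-\delta/3}$. Within a residue class modulo $p$ they are iid. By Bernstein's inequality, the centered sum over one residue class of one block exceeds $n^{1/2-\delta/8}$ in absolute value with probability at most $2\exp(-n^{\delta/12}/\fC)$. A union bound over the net, the blocks and the classes proves \eqref{equi}, because $p\,n^{1/2-\delta/8}/\ell=o(n^{-1/2})$.

\textbf{Step 2.} Lemma~\ref{lem:mart} gives $\E\sum_j\bar w_j^2\le\fC K/\ell$, so $\max_j|\bar w_j|=O_p(Kn^{-1/2})$. Fix $\epsilon>0$ and let $t_\pm=\mu(D)+\bar w_j\pm\epsilon n^{-1/2}$. With probability tending to one, all points $(D,t_\pm)$ lie in $\mathcal K_n$. By \eqref{equi}, \eqref{Psi} and $Kn^{-\delta/4}\to0$, uniformly in $j$ and $D$,
\[
 \ell^{-1}\sum_{k\in\mathcal B_j}\psi(u_k-Dv_k-t_\pm)=\gamma\bar w_j+\Psi(D,t_\pm)+o_p(n^{-1/2})=\mp\gamma\epsilon n^{-1/2}+o_p(n^{-1/2}).
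\]
Since $\psi$ is increasing, with probability tending to one $\wt\mu_j(D)$ lies between $t_-$ and $t_+$ for all $j$ and $D$.
\end{proof}

\begin{lemma}\label{lem:posdef}
If also Assumption~\ref{C} holds, then $\Omega$ is positive definite.
\end{lemma}

\begin{proof}
\textbf{Step 1.} We first describe the support $\mathcal S$ of $\eta_1$. Let $\mathcal Z\subset\R^m$ be the union of the support of the L\'evy measure of $L$ and the range of its Gaussian covariance matrix. Since $L(1)$ is non-degenerate, $\mathcal Z$ spans $\R^m$. For $z\in\mathcal Z$ and $t\in[0,h]$, the vector $(B_1z,e^{A_2t}B_2z)$ lies in the support of the L\'evy measure of $\eta_1$ or in the range of its Gaussian covariance matrix. Splitting off an independent compound Poisson or Gaussian summand of $\eta_1$ shows that
\begin{equation}\label{support}
 \mathcal S+(B_1z,e^{A_2t}B_2z)\subset\mathcal S .
\end{equation}
As $(A_2,B_2)$ is controllable and $A_2$ is invertible, there are $z_i\in\mathcal Z$ and $t_i\in(0,h)$ such that the vectors $A_2e^{A_2t_i}B_2z_i$ form a basis of $\R^{N-c}$. By the inverse function theorem, the sums $\sum_ie^{A_2t_i'}B_2z_i$ with $t_i'\in(0,h)$ cover a ball. Repeated use of \eqref{support} shows that $\supp\xi_1$ contains balls of arbitrarily large radius.

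\textbf{Step 2.} Suppose that $a\T\Omega a=0$. Let $\mathsf P$ be the transition operator of $(X_k)$, let $f(x)=a\T\diag(\gamma)^{-1}\psi(Ux-\mu)$, and put $g=\sum_{i\ge0}\mathsf P^if$. Since $\E f(X_0)=0$, we have $|\mathsf P^if(x)|\le\fC\rho^i\E\|x-X_0\|^\delta$. So $g$ and $\mathsf Pg=g-f$ are continuous, and $|g(x)|\le\fC(1+\|x\|^\delta)$. Further, $a\T w_1^\circ=g(X_1)-\mathsf Pg(X_0)$. By continuity, $a\T\omega_1=0$ implies, with $\lambda=\Lambda\T a$ and a constant $\kappa$,
\[
 g(Fx+\xi)-\mathsf Pg(x)=\lambda\T\zeta+\kappa\qquad\text{for all }x\in\supp X_0,\ (\zeta,\xi)\in\mathcal S .
\]
Translate $(\zeta,\xi)$ by $k(B_1z,B_2z)$ with $z\in\mathcal Z$, and let $k\to\infty$. The left side is $O(k^\delta)$, while the right side changes by $k\lambda\T B_1z$. As $\delta<1$, we get $\lambda\T B_1=0$, and so $\lambda=0$.

Thus $g$ equals $\mathsf Pg(x)+\kappa$ on $Fx+\supp\xi_1$. By Step 1 any two of these sets intersect, so $\mathsf Pg$ is constant on $\supp X_0$. Hence $\mathsf Pg(X_1)$ and $g(X_1)$ are almost surely constant, and so is $f(X_1)$. By Step 1 the support of $X_1$ has an interior point, where the gradient of $f$ must vanish. Since $\psi'>0$ and $U$ has rank $r$, this forces $a=0$.
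\end{proof}

\end{document}
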